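# THE THRESHOLD GROUP SIZE FOR MULTI-COORDINATION OF BLOCK-ANGULAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group multi-coordination, each of $P$ processors optimizes over a group of $s$ of the $K$ blocks, and only the best result is kept. We ask how large the groups must be if they are chosen without reference to the data. For block-separable convex costs and $J\ge1$ block-separable convex coupling constraints, the critical size is $s_*=KP^{-1/(J+1)}$. Below $s_*$, no fixed family of groups guarantees a positive fraction of the decrease obtained by coordinating all blocks. Above $s_*$, independent random groups of mean size $s$ obtain at least the fraction $(s-s_*)/K$ in expectation, for all data and all barrier parameters. No groups of size at most $s$ can guarantee more than $s/K$. We also give positive results for fixed groups. The main tool is a sampling inequality, with optimal exponent, for nonnegative bounded solutions of linear equations.

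## 1. Introduction.

This paper concerns the choice of groups in multi-coordination methods for the block-angular problem

$$
\begin{array}{ll}
\min_x & c(x)=\sum_{k=1}^K c_k(x_{[k]})\\[2pt]
\text{s/t} & x_{[k]}\in\mathcal B_k=\{y\mid A_{[k]}y=b_{[k]},\ \mathbf 0\le y\le u_{[k]}\},\qquad k=1,\dots,K,\\[2pt]
& D(x)=\sum_{k=1}^K D_k(x_{[k]})\le d .
\end{array}
$$

There are $J\ge1$ coupling constraints and the bounds $u_{[k]}$ are finite. The functions $c_k$ and the components of the $D_k$ are finite and convex. The block separability displayed above is assumed throughout.

The method of Schultz and Meyer [15] computes one search direction per block and then optimizes all $K$ stepsizes in a single coordinator. In multi-coordination [1, 9], each of $P$ processors optimizes the stepsizes of one group of blocks, and the best of the $P$ candidates is accepted. Meyer and Zakeri [9] prove convergence for such schemes, and their experiments favor groups of intermediate size. They do not quantify what is lost by discarding the other directions. We ask the following question.

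*What fraction of the full coordinator's decrease can the best of $P$ groups of size $s$ guarantee, if the groups are chosen without looking at the problem?*

Put

$$
m=J+1,\qquad s_*=K\,P^{-1/m}. \tag{1.1}
$$

We prove the following.

- Independent random groups of mean size $s$ obtain at least the fraction $(s-s_*)/K$ in expectation (Theorem 2).
- Groups of size at most $s$ cannot guarantee more than $\min\{s/K,(s/s_*)^m\}$. Fixed groups guarantee nothing if $s<s_*$ (Theorem 3).
- An explicit fixed family, whose groups are unions of at most $m$ windows of consecutive blocks, guarantees $(s-9\sqrt{ss_*}-2m)/K$ (Theorem 4).
- If $J$ and $K/J$ tend to infinity and $s_*/K$ has a limit in $(0,1)$, then $s_*$ is the asymptotically exact threshold for fixed groups (Theorem 5).

For example, with one processor per block and one coupling constraint, $s_*=\sqrt K$. The results are most informative when there are many blocks and few coupling constraints. The PDS problems in [9] have $K=11$ and much larger $J$, and we do not claim to explain the timings reported for them.

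Theorems 2 and 5 rest on a sampling inequality (Theorem 1), which is the main technical result. Its closest predecessor is a theorem of Reis and Rothvoss [14] on centrally symmetric zonotopes. Section 3.4 compares the two, and Section 4.2 discusses earlier work on working sets.

## 2. Review of Group Multi-Coordination.

The methods of [1, 9, 15] minimize

$$
f(x)=c(x)+\tau\rho(d-D(x))
$$

over $\mathcal B_1\times\dots\times\mathcal B_K$, where $\tau>0$. We require only that $\rho$ be a closed proper convex function that is nonincreasing in each argument. The logarithmic barrier qualifies. So does the indicator function of the nonnegative orthant, which gives the original problem. Shifted barriers merely change $d$.

An *instance* consists of these data, a point $x$ with $f(x)<\infty$, and compact convex sets $X_k$ with $x_{[k]}\in X_k\subseteq\mathcal B_k$. In the group coordinator of [9], $X_k$ is the part of the search line of block $k$ that lies within the bounds. A coordinator that optimizes whole blocks has $X_k=\mathcal B_k$. The decrease obtained by a group $\Gamma\subseteq\{1,\dots,K\}$ is

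$$
\Delta(\Gamma)=f(x)-\min\{f(x')\mid x'_{[k]}\in X_k\ (k\in\Gamma),\ \ x'_{[k]}=x_{[k]}\ (k\notin\Gamma)\}.
$$

This quantity is nonnegative and nondecreasing in $\Gamma$. The full coordinator obtains $\Delta=\Delta(\{1,\dots,K\})$, and multi-coordination obtains $\max_p\Delta(\Gamma_p)$.

For an integer $s$, the *efficiency* of fixed groups is

$$
\operatorname{eff}(K,s,P,J)=\max_{|\Gamma_1|,\dots,|\Gamma_P|\le s}\ \ \inf_{\text{instances with }\Delta>0}\ \ \frac{\max_p\Delta(\Gamma_p)}{\Delta}.
$$

A standard convexity argument reduces lower bounds on $\Delta(\Gamma)$ to linear algebra. We write $\mathbf 1$ for the vector of ones.

**Lemma 2.1.** *For every instance there is a matrix $V\in\mathbb R^{m\times K}$ with the following property. If $\alpha\in[0,1]$, $z\in[0,1]^K$, $\operatorname{supp}z\subseteq\Gamma$ and $Vz=\alpha V\mathbf 1$, then $\Delta(\Gamma)\ge\alpha\Delta$.*

*Proof.* Let $\hat x$ solve the full coordinator problem, and let the $k$th column of $V$ be

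$$
v_k=\big(c_k(\hat x_{[k]})-c_k(x_{[k]}),\ \ D_k(\hat x_{[k]})-D_k(x_{[k]})\big).
$$

The point with blocks $x'_{[k]}=x_{[k]}+z_k(\hat x_{[k]}-x_{[k]})$ is admissible for $\Gamma$. Convexity in each block gives, componentwise,

$$
(c,D)(x')\le(c,D)(x)+Vz=(1-\alpha)(c,D)(x)+\alpha(c,D)(\hat x).
$$

Since $\rho$ is convex and nonincreasing, $f(x')\le(1-\alpha)f(x)+\alpha f(\hat x)=f(x)-\alpha\Delta$. □

## 3. A Sampling Inequality.

In this section $m$ is any positive integer. We bound the probability that a random set of columns supports a solution of $m$ linear equations in the unit cube.

### 3.1. Description of the Problem.

Let $V\in\mathbb R^{m\times K}$ and $q\in\mathbb R^m$ be such that

$$
Q=\{z\in[0,1]^K\mid Vz=q\}
$$

is nonempty. Call a set $S$ *good* if it contains the support of some point of $Q$. For $p\in[0,1]^K$, let $\Phi(p)$ be the probability that $S$ is good when each index $k$ is included independently with probability $p_k$. Then $\Phi$ is a polynomial that is affine in each variable. It is nondecreasing in each variable on the cube, and $\Phi(\mathbf 1)=1$.

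For $p,a\in\mathbb R^K$ define

$$
(p\oplus a)_k=p_k+(1-p_k)a_k=1-(1-p_k)(1-a_k).
$$

This operation is commutative and associative. For $\lambda\in Q$ and $a\in[0,1]^K$ we have

$$
\Phi(\lambda\oplus a)\ge\Phi(\lambda)\ge\prod_{k\in\operatorname{supp}\lambda}\lambda_k>0.
$$

Hence

$$
\varphi(\lambda,a)=-\log\Phi(\lambda\oplus a)
$$

is smooth on a neighborhood of the compact set $Q\times[0,1]^K$.

Our aim is to bound $\varphi(\lambda,\delta\mathbf 1)$. We prove a stronger statement in which $a$ is random, because an extremal distribution of $a$ satisfies useful second-order conditions. For a Borel probability measure $\nu$ on $[0,1]^K$, put

$$
T(\nu)=\max_k\ \mathbb E_\nu[-\log a_k]\in[0,\infty],
$$

with $T=0$ if $K=0$.

### 3.2. Lemmas.

**Lemma 3.1.** *Let $H$ be a symmetric matrix that is positive semidefinite on a subspace of codimension at most $m$. Let $W$ be a diagonal matrix with positive diagonal such that $H+W\succeq0$. Then $-\sum_k H_{kk}/W_{kk}\le m$.*

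*Proof.* The matrix $W^{-1/2}HW^{-1/2}$ has at most $m$ negative eigenvalues, and each of them is at least $-1$. Its trace is therefore at least $-m$. □

**Lemma 3.2.** *Let $\mu>m$. For every $\lambda\in Q$ and every probability measure $\nu$ on $[0,1]^K$,*

$$
F(\lambda,\nu):=\mathbb E_\nu\,\varphi(\lambda,a)-\mu T(\nu)\le0 .
$$

*Proof.* We use induction on $K$. For $K=0$ we have $\Phi=1$ and $F=0$.

Let $K\ge1$. The probability measures on $[0,1]^K$ form a compact set in the weak topology. The first term of $F$ is jointly continuous in $(\lambda,\nu)$, and $T$ is lower semicontinuous. So $F$ attains its maximum $F^*$ at some pair $(\lambda,\nu)$.

Assume that $F^*>0$. Then $T(\nu)<\infty$, so $a\in(0,1]^K$ almost surely. Also $T(\nu)>0$, since otherwise $a=\mathbf 1$ almost surely and $F^*=0$.

*1. Every coordinate of $\lambda$ is positive.* Suppose that $\lambda_k=0$. Delete the $k$th column of $V$ and the $k$th coordinates of $\lambda$ and $a$. The shortened $\lambda$ is feasible for the smaller system with the same $q$. If $S\setminus\{k\}$ is good for the smaller system, then $S$ is good for the original one. The deletion therefore does not decrease $\varphi$, and it does not increase $T$. The induction hypothesis gives $F^*\le0$, a contradiction.

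*2. Multipliers.* Keep $\lambda$ fixed. To each measure $\nu'$ with $T(\nu')<\infty$ associate the vector $y(\nu')\in\mathbb R^K$ with entries

$$
y_k(\nu')=\mathbb E_{\nu'}[\varphi(\lambda,a)+\mu\log a_k].
$$

These vectors form a convex set, and $\min_k y_k(\nu')=F(\lambda,\nu')\le F^*$. Separate this set from the open orthant $\{y\mid y_k>F^*\ \forall k\}$. We obtain a probability vector $\pi$ such that $\pi\cdot y(\nu')\le F^*$ for every such $\nu'$.

Put $\omega=\mu\pi$ and

$$
L(a)=\varphi(\lambda,a)+\sum_k\omega_k\log a_k .
$$

Taking $\nu'$ to be a point mass shows that $L\le F^*$ on $(0,1]^K$. On the other hand,

$$
\mathbb E_\nu L=\pi\cdot y(\nu)\ge\min_k y_k(\nu)=F^*.
$$

Equality must therefore hold, which has two consequences:

- $\nu$-almost every $a$ maximizes $L$ on $(0,1]^K$.
- For each $k$ in $I=\{k\mid\omega_k>0\}$ we have $\mathbb E_\nu[-\log a_k]=T(\nu)>0$. In particular, $a_k<1$ with positive probability.

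*3. Variation of $a$.* For $h$ near $\mathbf 0$ in $\mathbb R^K$, let

$$
\psi_a(h)=\log\Phi(\lambda\oplus a\oplus h).
$$

Let $g(a)$ and $H(a)$ be the gradient and Hessian of $\psi_a$ at $h=\mathbf 0$. Both are continuous, hence bounded, in $a\in[0,1]^K$. Since $\Phi(\lambda\oplus a\oplus h)$ is affine in each $h_k$,

$$
H_{kk}(a)=-g_k(a)^2. \tag{3.1}
$$

Let $a$ maximize $L$, and put $r_k=(1-a_k)/a_k$. For all small $h$, with entries of either sign, $a\oplus h$ lies in $(0,1]^K$. This holds even if some $a_k=1$. Moreover,

$$
L(a\oplus h)=-\psi_a(h)+\sum_k\omega_k\log a_k+\sum_k\omega_k\log(1+r_kh_k).
$$

The first- and second-order conditions for a maximum at $h=\mathbf 0$ are

$$
g_k(a)=\omega_kr_k\quad(\forall k),\qquad H(a)+\operatorname{diag}(\omega_kr_k^2)\succeq0. \tag{3.2}
$$

Let $\bar H$ be the $I\times I$ principal submatrix of $\mathbb E_\nu H(a)$. Let $W$ be the diagonal matrix with entries

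$$
W_{kk}=\mathbb E_\nu[\omega_kr_k^2]=\mathbb E_\nu[g_k(a)^2]/\omega_k,\qquad k\in I.
$$

These entries are finite because $g$ is bounded, and they are positive by step 2. Averaging (3.1) and (3.2) gives

$$
\bar H+W\succeq0,\qquad \bar H_{kk}=-\omega_kW_{kk}. \tag{3.3}
$$

*4. Variation of $\lambda$.* The subspace

$$
\mathcal N=\Big\{h\ \Big|\ \sum_k(1-\lambda_k)h_kv_k=\mathbf 0\Big\},
$$

where $v_k$ is the $k$th column of $V$, has codimension at most $m$. By step 1, $\lambda\oplus h\in Q$ for all small $h\in\mathcal N$. We also have $\varphi(\lambda\oplus h,a)=-\psi_a(h)$.

Since $\lambda$ maximizes $F(\cdot,\nu)$, the function $\mathbb E_\nu\psi_a(h)$ has a local minimum on $\mathcal N$ at $h=\mathbf 0$. Smoothness and compactness allow us to differentiate under the expectation, so $\mathbb E_\nu H(a)$ is positive semidefinite on $\mathcal N$. Hence $\bar H$ is positive semidefinite on $\mathcal N\cap\mathbb R^I$, which has codimension at most $m$ in $\mathbb R^I$.

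Lemma 3.1 and (3.3) now give $\mu=\sum_{k\in I}\omega_k\le m$, a contradiction. □

### 3.3. Sampling Theorem.

**Theorem 1** (sampling inequality). *Suppose that*

1. *$V\in\mathbb R^{m\times K}$, $\lambda\in[0,1]^K$ and $0<\delta\le1$;*
2. *the random set $S$ contains each index $k$ independently with probability $\lambda_k+\delta(1-\lambda_k)$.*

*Then, with probability at least $\delta^m$, there is a $z\in[0,1]^K$ with $\operatorname{supp}z\subseteq S$ and $Vz=V\lambda$.*

*Proof.* Apply Lemma 3.2 with $q=V\lambda$ and with $\nu$ the point mass at $\delta\mathbf 1$. This gives $\Phi(\lambda\oplus\delta\mathbf 1)\ge\delta^\mu$ for every $\mu>m$. Let $\mu$ decrease to $m$. □

No larger function of $\delta$ and $m$ can replace $\delta^m$. Indeed, if $V$ is the $m\times m$ identity matrix and $\lambda=\alpha\mathbf 1$ with $\alpha>0$, then the probability is $(\alpha+\delta(1-\alpha))^m$. This tends to $\delta^m$ as $\alpha\to0$.

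We shall use the case $\lambda=\alpha\mathbf 1$. If each index is kept independently with probability $\sigma$, and $0\le\alpha<\sigma\le1$, then

$$
\Pr\Big[\exists z\in[0,1]^K:\ \operatorname{supp}z\subseteq S,\ Vz=\alpha V\mathbf 1\Big]\ \ge\ \Big(\frac{\sigma-\alpha}{1-\alpha}\Big)^m. \tag{3.4}
$$

### 3.4. Comparison.

For $m=1$ and nonnegative $V$, inequality (3.4) is Markov's inequality applied to the omitted weight.

Reis and Rothvoss [14, Theorem 17] use separate convexity of the volume of a Minkowski difference. Their theorem shows that

$$
\sum_{k\in S}[-v_k,v_k]\ \supseteq\ \alpha\sum_{k=1}^K[-v_k,v_k]
$$

with at least the probability on the right of (3.4). This containment supplies a solution of $Vz=\alpha V\mathbf 1$, supported on $S$, with weights $z_k\in[2\alpha-1,1]$ for $k\in S$. Their theorem thus implies (3.4) for $\alpha\ge1/2$.

For smaller $\alpha$, which is the range relevant to small groups, those weights may be negative. Lemma 2.1 cannot use negative weights, since the reversed step of a block need not be feasible. Nor can one simply replace $[-v_k,v_k]$ by $[0,v_k]$ in the containment. If the $v_k$ generate distinct extreme rays of a pointed cone in $\mathbb R^3$ and $\alpha>0$, the one-sided containment holds only when $S$ contains every index. Theorem 1 gives nonnegative weights for all $\alpha$, and for nonconstant $\lambda$.

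Other results on representing a mean by nonnegative weights on a random sample involve a data-dependent quantity, such as the Tukey depth [4]; see also [12]. The bound in Theorem 1 involves neither $V$ nor $K$. The variations in Lemma 3.2 were suggested by rounding walks inside a subspace [7] and by Lehec's stochastic proof of the reverse Brascamp–Lieb inequality [5]. No result from those two papers is used.

## 4. Random Groups.

From now on $m=J+1$, as in (1.1).

### 4.1. Decrease Theorem.

**Theorem 2** (random groups). *Suppose that an instance is given, that $0<s\le K$, and that the groups $\Gamma_1,\dots,\Gamma_P$ are drawn independently. Then*

1. *if each group contains each block independently with probability $s/K$, we have*
$$
\mathbb E\max_p\Delta(\Gamma_p)\ge\frac{s-s_*}{K}\,\Delta;
$$
2. *if $s$ is an integer and each group is a uniformly random set of exactly $s$ blocks, we have*
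$$
\mathbb E\max_p\Delta(\Gamma_p)\ge\frac{s-s_*-\sqrt{2s\log(PK)}-1}{K}\,\Delta;
$$
3. *if $s>s_*$, whole blocks are optimized ($X_k=\mathcal B_k$), and new groups are drawn as in part 1 at each iteration, the iterates satisfy*
$$
\mathbb E f(x^t)-f^*\le\Big(1-\frac{s-s_*}{K}\Big)^t\big(f(x^0)-f^*\big),
$$
*where $f^*$ is the minimum of $f$ over $\mathcal B_1\times\dots\times\mathcal B_K$.*

*Proof.* We may assume that $\Delta>0$.

1. Put $\sigma=s/K$ and $Y=\sigma-\max_p\Delta(\Gamma_p)/\Delta$, so that $Y\le\sigma$. Let $0<t\le\sigma$. By Lemma 2.1 and (3.4), each group obtains at least $(\sigma-t)\Delta$ with probability at least $t^m$. Hence $\Pr[Y>t]\le(1-t^m)^P$.

   Let $U$ be the minimum of $P$ independent uniform variables on $[0,1]$. Jensen's inequality gives
$$
\mathbb EY\le\int_0^1(1-t^m)^P\,dt=\mathbb E\,U^{1/m}\le(P+1)^{-1/m}\le\frac{s_*}{K}.
$$

2. Put $s'=s-\sqrt{2s\log(PK)}$. There is nothing to prove unless $s'>0$. Draw $P$ groups as in part 1, with mean size $s'$. By the Chernoff bound, a given group has more than $s$ blocks with probability at most
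$$
\exp\big(-(s-s')^2/(2s)\big)=1/(PK).
$$
   Bring each group to size $s$ by adding or deleting uniformly random blocks. The resulting groups are independent and uniform. With probability at least $1-1/K$ no deletion occurs, so the expected best decrease falls by at most $\Delta/K$. Now apply part 1.

3. At iteration $t$ we have $\Delta=f(x^t)-f^*$. Apply part 1 conditionally on $x^t$. □

When the coordinators use search directions, part 1 transfers any lower bound on one step of the Schultz–Meyer coordinator to multi-coordination, with the factor $(s-s_*)/K$.

The guarantee also favors an intermediate group size. Suppose that an iteration takes time proportional to $s^\gamma$ with $\gamma>1$. The guaranteed decrease per unit time is then proportional to $(s-s_*)/s^\gamma$, which is largest at $s=\gamma s_*/(\gamma-1)$ whenever this is at most $K$.

### 4.2. Comparison.

Working sets chosen *from the data* under linear coupling are analyzed in [6, 13, 17]. In our setting, minimizing $\sum_kz_k$ over $\{z\in[0,1]^K\mid Vz=\alpha V\mathbf 1\}$ produces a vertex with at most $\alpha K+m$ nonzero entries. A group chosen with knowledge of the full coordinator's solution therefore obtains the fraction $(s-m)/K$. Theorem 2 gives the same expression, with $s_*$ in place of $m$, without that knowledge.

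Necoara and Patrascu [11] analyze a single random set of $J+1$ coordinates by decomposing a step into conformal elementary vectors. For a random group of density $\sigma$, that argument bounds the mean fraction by $\sigma^{m}$. A bound on the mean does not show that the best of many groups does better than one group. Inequality (3.4) shows that a fraction $\sigma/2$ is already obtained with probability at least $(\sigma/2)^m$.

## 5. Groups Below the Threshold.

It is well known that $J+1$ blocks may have to move together; see [11], and [3] for the corresponding phenomenon in exchange economies. We need a version for barrier problems that covers many iterations.

**Lemma 5.1.** *Let $B$ be a set of $m$ of the $K$ blocks, and let $0<\varepsilon\le1$. There are a linear multicommodity flow problem with $J$ coupling constraints and the logarithmic barrier, and a point $x^0$, such that*

- *$f(x^0)-f^*\ge1/2$;*
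- *if $x^0,x^1,\dots$ is a feasible sequence along which $f$ does not increase, and each step leaves some block of $B$ unchanged, then $f(x^0)-f(x^t)\le t\varepsilon$.*

*Proof.* Give each block outside $B$ a single feasible point, at zero cost and with no flow on the shared arcs. Number the blocks of $B$ as $0,\dots,J$. Commodity $k$ sends one unit along two paths, with $\xi_k\in[0,1]$ on the second path. For $j=1,\dots,J$, a shared arc of capacity one lies on the second path of commodity $j-1$ and on the first path of commodity $j$. Its slack is $\xi_j-\xi_{j-1}$.

Put $M=2m/\varepsilon$ and $\tau=1$, and take the cost $-\xi_0+M(\xi_J-\xi_0)$. Up to an additive constant, which we drop,

$$
f=-\xi_0+\sum_{j=1}^J\chi\big(M(\xi_j-\xi_{j-1})\big),\qquad \chi(y)=y-1-\log y\ge0.
$$

Start from $\xi_k=k/M$, where $f=0$ and $\xi_J\le1/2$. Adding $1/2$ to every $\xi_k$ lowers $f$ by $1/2$.

At any point with $f\le0$, the sum of the $\chi$ terms is at most $\xi_0\le1$. Since $\chi(y)\ge y/2-\log2$, it follows that

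$$
M(\xi_J-\xi_0)\le2+2J\log2\le2m,
$$

that is, $\xi_J-\xi_0\le\varepsilon$. If a step from $\xi$ to $\xi'$ leaves block $k$ unchanged, then $\xi'_0\le\xi'_k=\xi_k\le\xi_0+\varepsilon$. After $t$ steps we therefore have $f\ge-\xi_0\ge-t\varepsilon$. □

In this example each $\mathcal B_k$ is a segment or a point. Any nonzero search direction thus gives $X_k=\mathcal B_k$, and then $\Delta\ge1/2$.

**Theorem 3** (upper bounds). *Suppose that $K\ge m$ and that $P$ groups of at most $s$ blocks are chosen, deterministically or at random, independently of the instance. Then*

1. *for every $\varepsilon>0$ there is an instance with $\Delta>0$ and*
$$
\mathbb E\max_p\Delta(\Gamma_p)\le\Big(\min\Big\{\frac sK,\ \Big(\frac{s}{s_*}\Big)^m\Big\}+\varepsilon\Big)\Delta;
$$
2. *if the groups are fixed and $s<s_*$, then for every $\varepsilon>0$ there is a problem on which $t$ iterations remove at most the fraction $t\varepsilon$ of the initial optimality gap, for every $t$. In particular, $\operatorname{eff}(K,s,P,J)=0$.*

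*Proof.* For the bound $s/K$, take $c_k(\xi)=-\xi$ on $[0,1]$, $D=0$, $d=\mathbf 1$ and $x=\mathbf 0$. Then $\Delta(\Gamma)=|\Gamma|$.

For the other claims, choose a set $B$ of $m$ blocks uniformly at random. The probability that some group contains $B$ is at most

$$
P\binom sm\Big/\binom Km\le P(s/K)^m=(s/s_*)^m.
$$

Some particular $B$ therefore satisfies the same bound. If the groups are fixed and $s<s_*$, this $B$ lies in no group. Apply Lemma 5.1 to $B$, with $\min\{\varepsilon/2,1\}$ in place of $\varepsilon$. □

In the asynchronous scheme of [9], every group lies inside one batch of blocks. If there are at least two batches, Lemma 5.1 applies with $J=1$ and two blocks from different batches. The scheme converges on each barrier problem under the hypotheses of [9], but the number of iterations needed to halve the gap cannot be bounded independently of the data.

## 6. Fixed Groups.

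We next show that groups fixed in advance can work for all instances at once.

### 6.1. Unions of Windows.

The groups displayed in [9] are windows of consecutive blocks. Unions of $m$ windows turn out to be enough. We use the following theorem of Stromquist and Woodall [16]: *given $\ell\ge2$ nonatomic probability measures on a circle and $\alpha\in[0,1]$, there is a union of at most $\ell-1$ arcs that has measure $\alpha$ under each of them.*

**Theorem 4** (explicit groups). *Suppose that $s$ is an integer with $1\le s\le K$. Then there is an explicit family of at most $P$ groups, each having at most $s$ blocks and consisting of at most $m$ cyclic windows, such that on every instance*

$$
\max_p\Delta(\Gamma_p)\ge\frac{s-9\sqrt{ss_*}-2m}{K}\,\Delta .
$$

*Proof.* We may assume that the numerator is positive. Put

$$
\varepsilon=9\sqrt{s_*/s}<1,\qquad n=\Big\lceil\frac{\varepsilon s}{2m}\Big\rceil,\qquad \alpha=\frac{s-2mn}{K}.
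$$

Then $\alpha$ is at least the claimed fraction. Arrange the blocks cyclically and divide them into $N=\lceil K/n\rceil$ cells of $n$ consecutive blocks, the last cell possibly being shorter. Since $\alpha>0$, we have $N>2m$. The family consists of all unions of at most $m$ windows of consecutive cells that contain at most $s$ blocks in total.

*1. The number of groups.* Each group has at most $r=\lceil s/n\rceil$ cells. It is specified by $m$ distinct starting cells and $m$ nonnegative lengths whose sum is at most $r$. We have $N\le2mK/(\varepsilon s)+1$, $r\le2m/\varepsilon+1$ and $m\ge2$. The number of groups is therefore at most

$$
\binom Nm\binom{r+m}m\le\Big(\frac{eN}{m}\cdot\frac{e(r+m)}{m}\Big)^m\le\Big(\frac{5eK}{2\varepsilon s}\cdot\frac{7e}{2\varepsilon}\Big)^m\le\Big(\frac{65K}{81s_*}\Big)^m\le P.
$$

*2. The decrease.* Let $V$ be given by Lemma 2.1. On a circle of length $K$, assign the arc $[k-1,k)$ to block $k$. Choose $\eta>0$ such that $1+\eta V_{ik}>0$ for all $i$ and $k$. Consider the uniform measure together with the $m$ probability measures whose densities on the $k$th arc are proportional to $1+\eta V_{ik}$, $i=1,\dots,m$.

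The Stromquist–Woodall theorem gives a union $R$ of at most $m$ arcs that has measure $\alpha$ under all $m+1$ measures. Let $z_k$ be the length of $R\cap[k-1,k)$. Then $z\in[0,1]^K$, $\sum_kz_k=\alpha K$ and $Vz=\alpha V\mathbf 1$.

The cells that meet $R$ in positive length form at most $m$ windows, and they contain at most $\alpha K+2mn=s$ blocks. They thus form a group of the family, and Lemma 2.1 applies to it. □

In particular,

$$
\operatorname{eff}(K,s,P,J)\ge\frac{s}{2K}\qquad\text{if } s\ge\max\{1296\,s_*,\ 8m\}.
$$

### 6.2. Location of the Threshold.

The constant in front of $s_*$ can be reduced to one when $J$ is large. We use the sign-pattern bound [8, Theorem 6.2.1]: *if $M\ge\ell\ge2$, then $M$ real polynomials of degree at most $m$ in $\ell$ variables have at most $(50mM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$.*

**Lemma 6.1.** *Fix $\alpha\in[0,1]$ and $N\ge m$. For $V\in\mathbb R^{m\times N}$, let $\mathcal U(V)$ be the family of sets that contain the support of some $z\in[0,1]^N$ with $Vz=\alpha V\mathbf 1$. Then there are at most $\exp(O(mN^2))$ distinct families $\mathcal U(V)$, with an absolute implied constant.*

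*Proof.* For $C\subseteq\{1,\dots,N\}$, put $w_C=\alpha V\mathbf 1-\sum_{k\in C}v_k$. Consider all square minors formed from columns of $V$ and at most one vector $w_C$. There are at most $2^{m+2N+1}$ of them. Each is a polynomial of degree at most $m$ in the $mN$ entries of $V$. By the sign-pattern bound, it suffices to show that their signs determine $\mathcal U(V)$.

A set belongs to $\mathcal U(V)$ exactly when it contains the support of a vertex of $\{z\in[0,1]^N\mid Vz=\alpha V\mathbf 1\}$. A vertex with unit coordinates $C$ and fractional coordinates $B$, disjoint from $C$, exists exactly when

- the columns $v_k$, $k\in B$, are linearly independent, and
- $w_C=\sum_{k\in B}z_kv_k$ with $0<z_k<1$ for all $k\in B$.

Vanishing of minors decides independence and membership of $w_C$ in the span. By Cramer's rule, the signs of the minors decide the sign of $z_k$. They also decide the sign of $z_k-1$, because $w_{C\cup\{k\}}=w_C-v_k$. □

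**Theorem 5** (threshold for fixed groups). *Suppose that $K,s,P,J$ vary so that*

1. *$J\to\infty$ and $K/J\to\infty$;*
2. *$s/K\to\sigma\in(0,1]$ and $s_*/K\to\sigma_*\in(0,1)$.*

*Then*

1. *if $\sigma<\sigma_*$, the efficiency is eventually zero;*
2. *if $\sigma>\sigma_*$, we have $\displaystyle\liminf\ \operatorname{eff}(K,s,P,J)\ge\frac{\sigma-\sigma_*}{1-\sigma_*}$.*

*Proof.* The first claim follows from Theorem 3.

For the second, fix $0<\alpha<(\sigma-\sigma_*)/(1-\sigma_*)$. Choose $\alpha<\sigma_1<\sigma_2<\sigma$ such that

$$
\delta=\frac{\sigma_1-\alpha}{1-\alpha}>\sigma_* ,
$$

and choose an integer $L$ with $\exp(-2L(\sigma_2-\sigma_1)^2)\le\delta/2$. Divide the blocks into $N=Lm$ cells of at most $\lceil K/N\rceil$ blocks each. A union of at most $\sigma_2N$ cells has at most $\sigma_2(K+N)$ blocks, and this is eventually at most $s$.

Let $S$ contain each cell independently with probability $\sigma_1$. By Hoeffding's inequality,

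$$
\Pr[|S|>\sigma_2N]\le(\delta/2)^m\le\delta^m/2.
$$

Together with (3.4), this shows that for each $V\in\mathbb R^{m\times N}$,

$$
\Pr\big[S\in\mathcal U(V)\text{ and }|S|\le\sigma_2N\big]\ge\delta^m/2 .
$$

Draw $P$ independent copies of $S$ and discard those with more than $\sigma_2N$ cells. By Lemma 6.1, the probability that some family $\mathcal U(V)$ contains none of the remaining sets is at most

$$
\exp\big(O(L^2m^3)-P\delta^m/2\big).
$$

Now $P\delta^m=(\delta K/s_*)^m$ grows exponentially in $m$, so this probability is eventually less than one. Fix an outcome in which every family $\mathcal U(V)$ contains a remaining set, and use the corresponding unions of cells as groups.

Given an instance, take the matrix of Lemma 2.1 and sum its columns within each cell, obtaining $V\in\mathbb R^{m\times N}$. One of the chosen sets supports a vector $z\in[0,1]^N$ with $Vz=\alpha V\mathbf 1$. Give each block the weight of its cell. Lemma 2.1 shows that this group obtains at least $\alpha\Delta$. Finally, let $\alpha$ increase to $(\sigma-\sigma_*)/(1-\sigma_*)$. □

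## 7. Conclusion.

For block-separable convex problems, the worst-case value of data-independent groups is governed by $s_*=KP^{-1/(J+1)}$. Fixed groups smaller than $s_*$ can be arbitrarily slow. Random groups of mean size $s$ fall short of the proportional share $s/K$ by at most $s_*/K$ in expectation, whatever the conditioning of the barrier problem.

We have not determined the exact efficiency when $s$ is a small multiple of $s_*$. A natural question is whether, for small $\sigma$, the probability in (3.4) is at least $\sigma^m$ even at $\alpha=\sigma$. For $m=1$ and $\sigma\le1/4$ this follows from the recent proofs of the Manickam–Miklós–Singhi conjecture [2, 18] and a reduction of Milojević and Sudakov [10]. We leave the case $m\ge2$ open.
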